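\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb R}
\newcommand{\bc}{\mathbf c}
\newcommand{\CC}{\mathcal C}

\title{Existence of longest minimal length partitions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of a theorem of Bogosel and Oudet: among convex sets of given volume, there is one whose least-perimeter partition into cells of prescribed volumes is longest. We restrict a partition of the limit set to slightly shrunken copies of a maximizing sequence, and restore the volumes inside a few small cubes. No regularity theory and no bilipschitz parametrization are needed. The same method applies to the Modica--Mortola relaxation.
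\end{abstract}

\section{Introduction}

Esposito, Ferone, Kawohl, Nitsch and Trombetti \cite{EFKNT} settled a problem of P\'olya by showing that no planar convex set needs a longer curve to bisect its area than the disk of the same area. Bogosel and Oudet \cite{BO} extended the problem to partitions. Let $\Omega\subset\R^d$ be bounded and open, and write $|\cdot|$ for the Lebesgue measure and $\Per_\Omega$ for the perimeter relative to $\Omega$. Fix volume fractions $\bc=(c_1,\dots,c_n)$, with $c_i\ge0$ and $\sum_i c_i=1$. Call a measurable partition $(\omega_i)_{i=1}^n$ of $\Omega$ \emph{admissible} if $|\omega_i|=c_i|\Omega|$ for all $i$, and set
\[
PI(\Omega,\bc)=\inf\Big\{\sum_{i=1}^n\Per_\Omega(\omega_i):(\omega_i)\text{ admissible partition of }\Omega\Big\}.
\]
The least relative perimeter of a single subset of volume $c|\Omega|$ is $I(\Omega,c)=\frac12PI(\Omega,(c,1-c))$. With $v_d$ the volume of the unit ball, the problems under study are
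\begin{equation}\label{eq:problems}
\max_{\Omega\in\CC}I(\Omega,c)\quad\text{and}\quad\max_{\Omega\in\CC}PI(\Omega,\bc),\qquad
\CC=\{\Omega\subset\R^d\text{ open and convex}:|\Omega|=v_d\}.
\end{equation}
Computations in \cite{BO,HLW} suggest that the ball is always a solution. We do not address that conjecture. Our subject is the main theorem of \cite{BO}, which says that solutions exist.

The proof in \cite{BO} has three parts. The upper bound comes from a reverse Loomis--Whitney inequality, and compactness from an inequality of Firey. To pass to the limit, an optimal partition is transported by bilipschitz maps taken from Ritor\'e and Vernadakis \cite{RV}, and its volumes are corrected by moving the interfaces near regular points. We keep this three-part plan, and the use of hyperplane cuts for the upper bound. The two inequalities are replaced by the volume formula for a cone, the bilipschitz maps by an inclusion, and the regularity theory by the pigeonhole principle.

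The ideas in the last part have precedents:
\begin{itemize}[noitemsep,topsep=2pt]
\item Novaga, Paolini and Tortorelli \cite[Theorem 2.8]{NPT} correct the volumes of a partition by emptying small disjoint balls around density points and refilling them with parallel slices. Our correction is a variant of theirs. With the cubes of a grid, there are no density points or radii to select and no disjointness to ensure.
\item Finding by an averaging argument a small region in which to change the volume goes back to Gallot \cite[Lemme 6.2]{Gallot}; see also \cite[Lemma 2.1]{Ritore}.
\item Isoperimetric constants of nested convex sets of comparable volume are compared by E.~Milman in \cite[Section 5]{Milman}.
\end{itemize}
None of these results is assumed below.

\medskip
{\bf Outline and summary of results.} Section \ref{sec:sharp} proves that both problems \eqref{eq:problems} have solutions, for all dimensions and volume fractions. These are Theorems 2.1 and 2.3 of \cite{BO}. Section \ref{sec:relaxed} proves the corresponding result for the relaxed energies, which is Theorem 2.12 there. Statement numbers in \cite{BO,NPT,Ritore,RV} refer to the arXiv versions.

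\section{Existence results}

\subsection{Least-perimeter sets and partitions}\label{sec:sharp}

For an open set $U$ and a measurable set $E$ in $\R^d$, let
\[
\Per_U(E)=\sup\Big\{\int_E\operatorname{div}g:\ g\in C_c^\infty(U;\R^d),\ |g|\le1\Big\}.
\]
By this definition, $\Per_U(E)$ depends on $E$ only through $E\cap U$, does not increase when $U$ shrinks, and satisfies $\Per_{\lambda U}(\lambda E)=\lambda^{d-1}\Per_U(E)$. We use two textbook facts.
\begin{itemize}[noitemsep,topsep=2pt]
\item \emph{Subadditivity.} Both $\Per_U(E\cup F)$ and $\Per_U(E\setminus F)$ are at most $\Per_U(E)+\Per_U(F)$ \cite[Proposition 3.38]{AFP}.
\item \emph{Blaschke selection.} A uniformly bounded sequence of nonempty compact convex sets has a subsequence converging in the Hausdorff distance to a compact convex set, and the volumes converge to the volume of the limit \cite[Section 1.8]{Schneider}.
\end{itemize}
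We also \emph{slice} sets, in the following sense. Let $E$ be bounded and measurable, and let $a_1,\dots,a_n\ge0$ have sum $|E|$. Since $t\mapsto|E\cap\{x_1\le t\}|$ is continuous and nondecreasing, there are $t_0\le\dots\le t_n$ such that the slabs $S_i=\{t_{i-1}<x_1\le t_i\}$ cover $E$ and $|E\cap S_i|=a_i$.

A convex set of volume $v_d$ is bounded and agrees with its interior up to a null set, so openness in the definition of $\CC$ is no restriction. For $d=1$ all members of $\CC$ are translates of one interval and the maximization is trivial. We therefore take $d\ge2$.

\begin{thm}[Bogosel--Oudet]\label{thm:main}
For every vector $\bc$ of volume fractions, $PI(\cdot,\bc)$ attains a finite maximum on $\CC$. In particular, so does $I(\cdot,c)$ for every $c\in(0,1)$.
\end{thm}

\emph{Proof:} {\bf Step 1: Upper bound.} Let $\Omega\in\CC$ have diameter $D$. Choose coordinates in which $0$ and $De_1$ belong to $\overline\Omega$; then $0<x_1<D$ in $\Omega$. For $0<t<D$, the two cones with base $\Omega\cap\{x_1=t\}$ and apexes $0$ and $De_1$ lie in $\overline\Omega$, on opposite sides of their base. Their heights add up to $D$, so
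\begin{equation}\label{eq:section}
\mathcal H^{d-1}(\Omega\cap\{x_1=t\})\le\frac{d\,v_d}{D}.
\end{equation}
Slice $\Omega$ into cells of volumes $c_i|\Omega|$. Inside $\Omega$, each cell is bounded by at most two such sections. Hence
\begin{equation}\label{eq:upper}
PI(\Omega,\bc)\le\frac{2nd\,v_d}{\diam\Omega}.
\end{equation}

{\bf Step 2: Compactness.} Let $M=\sup_{\CC}PI(\cdot,\bc)\in[0,\infty]$. If $M=0$, every set is a maximizer. Otherwise, \eqref{eq:upper} shows that a maximizing sequence $(\Omega_h)$ has bounded diameters. After translations and extraction of a subsequence, the sets $\overline\Omega_h$ converge to a compact convex set of volume $v_d$, which is the closure of some $\Omega\in\CC$. Place the origin so that $\Omega$ contains a ball $B(0,\rho)$. If $\delta_h$ is the Hausdorff distance between $\overline\Omega_h$ and $\overline\Omega$, convexity gives
\[
\overline\Omega_h\subset\overline\Omega+(\delta_h/\rho)\overline\Omega=(1+\delta_h/\rho)\overline\Omega.
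\]
Taking interiors and setting $\lambda_h=(1+\delta_h/\rho)^{-1}$, we obtain
\begin{equation}\label{eq:inclusion}
\lambda_h\Omega_h\subset\Omega,\qquad|\lambda_h\Omega_h|=\lambda_h^d|\Omega|,\qquad1\ge\lambda_h\to1.
\end{equation}

{\bf Step 3: Upper semicontinuity.} We claim the following, which does not involve convexity. \emph{Let $K\subset\Omega$ be open subsets of a cube of side $L$, and let $k\ge1$ be an integer. If $|K|\ge(1-k^{-d})|\Omega|$, then}
\begin{equation}\label{eq:key}
PI(K,\bc)\le PI(\Omega,\bc)+4dn^2(L/k)^{d-1}.
\end{equation}

Take coordinate axes parallel to the cube and divide it into $k^d$ cubes of side $L/k$. Let $(\omega_i)$ be any admissible partition of $\Omega$. For each $i$, some small cube $Q_i$ satisfies $|\omega_i\cap Q_i|\ge k^{-d}|\omega_i|$. Put $R=Q_1\cup\dots\cup Q_n$; the cubes need not be distinct or contained in $K$. Then
\[
|\omega_i\setminus R|\le(1-k^{-d})\,c_i|\Omega|\le c_i|K|.
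\]
The missing volumes $a_i=c_i|K|-|K\cap(\omega_i\setminus R)|$ are therefore nonnegative, and their sum is $|K|-|K\setminus R|=|K\cap R|$. Slice $K\cap R$ by slabs $S_i$ into pieces of volumes $a_i$. The sets
\[
\omega_i'=K\cap\big((\omega_i\setminus R)\cup(R\cap S_i)\big)
\]
form an admissible partition of $K$. Within $K$, we get $\omega_i'$ from $\omega_i$ by removing the $n$ cubes $Q_j$ and adding the $n$ boxes $Q_j\cap S_i$. Each of these $2n$ sets has perimeter at most $2d(L/k)^{d-1}$. By subadditivity and $\Per_K\le\Per_\Omega$,
\[
\Per_K(\omega_i')\le\Per_\Omega(\omega_i)+4dn(L/k)^{d-1}.
\]
Summing over $i$ and taking the infimum over $(\omega_i)$ proves \eqref{eq:key}.

Now enclose the set $\Omega$ of Step 2 in a cube of side $L$, and fix $k$. By \eqref{eq:inclusion}, the claim applies to $K=\lambda_h\Omega_h$ for all large $h$:
\[
\lambda_h^{d-1}PI(\Omega_h,\bc)=PI(\lambda_h\Omega_h,\bc)\le PI(\Omega,\bc)+4dn^2(L/k)^{d-1}.
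\]
Letting $h\to\infty$ and then $k\to\infty$ gives $M\le PI(\Omega,\bc)$. Thus $\Omega$ is a maximizer, and $M$ is finite by \eqref{eq:upper}. \hfill$\square$

\medskip
The next two remarks concern the continuity statement on which \cite{BO} bases the theorem. The proof above does not depend on them.

\begin{rem}\label{rem:continuity}
Estimate \eqref{eq:key} also shows that $PI(\cdot,\bc)$ is continuous for the Hausdorff distance on nonempty bounded open convex sets. Indeed, suppose $\Omega_h\to\Omega$ and $0\in\Omega$. The support functions converge uniformly on the unit sphere to a positive function, so $(1-\eta_h)\Omega\subset\Omega_h\subset(1+\eta_h)\Omega$ for large $h$, with $\eta_h\to0$. Apply \eqref{eq:key} to the two inclusions
\[
(1+\eta_h)^{-1}\Omega_h\subset\Omega,\qquad(1-\eta_h)\Omega\subset\Omega_h.
\]
In both, the volume ratio tends to $1$ and the sets stay in a fixed cube. Letting $h\to\infty$ and then $k\to\infty$ gives $PI(\Omega_h,\bc)\to PI(\Omega,\bc)$. For $n=2$ this is \cite[Theorem 4.1]{RV}.
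\end{rem}

\begin{rem}
There is a further reason to avoid bilipschitz maps. The argument in \cite{BO} quotes from \cite[Theorem 3.4]{RV} that Hausdorff convergence of convex bodies yields bijections $f_h$ onto the limit with $\Lip(f_h),\Lip(f_h^{-1})\to1$. This fails when $C^1$ bodies converge to a square. Let $f$ map a planar $C^1$ convex body onto a square, with $\Lip(f),\Lip(f^{-1})\le\Lambda$, and let $f(p)$ be a corner. For small $t$, the body contains two points at distance $t$ from $p$ and at distance $2t-o(t)$ from each other. Their images lie in a quarter disk of radius $\Lambda t$, so they are at most $\sqrt2\Lambda t$ apart. This forces $\Lambda^2\ge\sqrt2$. By Remark \ref{rem:continuity}, the continuity of $I$ and $PI$ holds all the same.
\end{rem}

\subsection{The Modica--Mortola relaxation}\label{sec:relaxed}

Fix $\varepsilon>0$ and a Lipschitz function $W:\R\to[0,\infty)$ with $W(0)=W(1)=0$. This covers the double-well potentials allowed in \cite[Theorem 2.12]{BO}. For $u\in H^1(\Omega)$ put
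\[
F_\varepsilon(\Omega,u)=\int_\Omega\Big(\varepsilon|\nabla u|^2+\frac1\varepsilon W(u)\Big).
\]
A family $(u_i)\in H^1(\Omega)^n$ is \emph{admissible} if $\sum_iu_i=1$ and $\int_\Omega u_i=c_i|\Omega|$ for all $i$. Let $PI_\varepsilon(\Omega,\bc)$ be the infimum of $\sum_iF_\varepsilon(\Omega,u_i)$ over admissible families. Let $I_\varepsilon(\Omega,c)$ be the infimum of the single term $F_\varepsilon(\Omega,u_1)$ when $\bc=(c,1-c)$. In this setting the volumes can be restored by adding constants.

\begin{thm}[Bogosel--Oudet]
(i) If $\Omega$ is a bounded connected Lipschitz open set, the infima $I_\varepsilon(\Omega,c)$ and $PI_\varepsilon(\Omega,\bc)$ are attained.

(ii) Both $I_\varepsilon(\cdot,c)$ and $PI_\varepsilon(\cdot,\bc)$ attain a finite maximum on $\CC$.
\end{thm}

\emph{Proof:} Part (i) is the usual direct method, as in \cite{BO}. The constants $u_i=c_i$ are admissible. A minimizing sequence has fixed means and gradients bounded in $L^2$. By the Poincar\'e inequality and Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$. The constraints and the potential term pass to the limit, and the gradient term is weakly lower semicontinuous.

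For (ii) we estimate each component separately, which treats both functionals at once.

{\bf Upper bound.} Let $\Omega\in\CC$, with $D$ and the coordinates as in Step 1, and let $\varphi(s)=\min\{1,\max\{0,s\}\}$. The mean of $\varphi(t-x_1)$ over $\Omega$ is continuous and nondecreasing in $t$. It equals $0$ at $t_0=0$ and $1$ at $t_n=D+1$. Choose $t_0\le t_1\le\dots\le t_n$ so that it equals $c_1+\dots+c_i$ at $t_i$. The functions
\[
u_i(x)=\varphi(t_i-x_1)-\varphi(t_{i-1}-x_1)
\]
form an admissible family, with $0\le u_i\le1$ and $|\nabla u_i|\le1$. Outside two slabs of width $1$ orthogonal to $e_1$, the function $u_i$ is locally constant with value $0$ or $1$. So \eqref{eq:section} gives
\[
F_\varepsilon(\Omega,u_i)\le\Big(\varepsilon+\frac1\varepsilon\max_{[0,1]}W\Big)\frac{2d\,v_d}{\diam\Omega}.
\]

{\bf Compactness.} Step 2 used only that the functional is nonnegative, invariant under translations, and at most a constant times $1/\diam\Omega$. Leaving aside the trivial case of a zero supremum, we again obtain a maximizing sequence $(\Omega_h)$ and a set $\Omega\in\CC$ satisfying \eqref{eq:inclusion}.

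{\bf Upper semicontinuity.} Let $(u_i)$ be any admissible family on $\Omega$. For $x\in\Omega_h$ define
\[
u_{i,h}(x)=u_i(\lambda_hx)+b_{i,h},\qquad b_{i,h}=c_i-\frac1{|\lambda_h\Omega_h|}\int_{\lambda_h\Omega_h}u_i.
\]
Each $u_{i,h}$ has mean $c_i$, and $\sum_ib_{i,h}=0$, so this family is admissible on $\Omega_h$. Moreover $b_{i,h}\to0$, because $|\Omega\setminus\lambda_h\Omega_h|\to0$. A change of variables gives
\begin{align*}
F_\varepsilon(\Omega_h,u_{i,h})&=\lambda_h^{-d}\int_{\lambda_h\Omega_h}\Big(\varepsilon\lambda_h^2|\nabla u_i|^2+\frac1\varepsilon W(u_i+b_{i,h})\Big)\\
&\le\lambda_h^{-d}\Big(F_\varepsilon(\Omega,u_i)+\frac{v_d}{\varepsilon}\Lip(W)\,|b_{i,h}|\Big)\longrightarrow F_\varepsilon(\Omega,u_i).
\end{align*}
Sum over $i$ in the case of $PI_\varepsilon$, or keep $i=1$ in the case of $I_\varepsilon$, and take the infimum over $(u_i)$. The supremum over $\CC$ is then at most the value at $\Omega$, which is finite. \hfill$\square$

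\section{Conclusions}

The existence theorems of \cite{BO} follow from two observations. A long convex set of given volume has small cross-sections, so it is cheap to partition. A partition can also be passed to a subdomain of almost full volume at almost no cost. The second observation holds for arbitrary bounded open sets, with an explicit error independent of the volume fractions. Convexity enters only through the bound \eqref{eq:section} and the compactness statement \eqref{eq:inclusion}.

\begin{thebibliography}{10}

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\newblock {\em Functions of bounded variation and free discontinuity problems}.
\newblock Oxford University Press, 2000.

\bibitem{BO}
B.~Bogosel and \'E.~Oudet.
\newblock Longest minimal length partitions.
\newblock {\em Interfaces Free Bound.}, 24(1):95--135, 2022. arXiv:2102.02891.

\bibitem{EFKNT}
L.~Esposito, V.~Ferone, B.~Kawohl, C.~Nitsch, and C.~Trombetti.
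\newblock The longest shortest fence and sharp Poincar\'e--Sobolev inequalities.
\newblock {\em Arch. Ration. Mech. Anal.}, 206(3):821--851, 2012.

\bibitem{Gallot}
S.~Gallot.
\newblock In\'egalit\'es isop\'erim\'etriques et analytiques sur les vari\'et\'es riemanniennes.
\newblock {\em Ast\'erisque}, 163--164:31--91, 1988.

\bibitem{HLW}
S.~Hu, H.~Liu, and D.~Wang.
\newblock Iterative thresholding methods for longest minimal length partitions.
\newblock arXiv:2405.16040, 2024.

\bibitem{Milman}
E.~Milman.
\newblock On the role of convexity in isoperimetry, spectral gap and concentration.
\newblock {\em Invent. Math.}, 177(1):1--43, 2009.

\bibitem{NPT}
M.~Novaga, E.~Paolini, and V.~M. Tortorelli.
\newblock Locally isoperimetric partitions.
\newblock {\em Trans. Amer. Math. Soc.}, 378(4):2517--2548, 2025. arXiv:2312.13709.

\bibitem{Ritore}
M.~Ritor\'e.
\newblock Continuity of the isoperimetric profile of a complete Riemannian manifold under sectional curvature conditions.
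\newblock arXiv:1503.07014, 2015.

\bibitem{RV}
M.~Ritor\'e and E.~Vernadakis.
\newblock Isoperimetric inequalities in Euclidean convex bodies.
\newblock {\em Trans. Amer. Math. Soc.}, 367(7):4983--5014, 2015. arXiv:1302.4588.

\bibitem{Schneider}
R.~Schneider.
\newblock {\em Convex bodies: the Brunn--Minkowski theory}.
\newblock Cambridge University Press, second edition, 2014.

\end{thebibliography}

\end{document}
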